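# BPG: Batch-Probe Greedy for M♮-Concave Bandits with Near-Optimal Dependence on the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

M♮-concave functions, known in economics as gross substitutes valuations, are a standard model for allocating indivisible resources. They can be maximized greedily, but this becomes expensive when only noisy function values are available. With $N$ resource types and a budget of $K$ units, the best known sample complexity scales as $K^3N$. We show that, for any fixed small accuracy, the correct scaling is $N\min\{K,N\}$ up to logarithmic factors. The upper bound is attained by BPG (Batch-Probe Greedy) and covers all M♮-concave rewards, monotone or not, under budget and capacity constraints. The matching lower bound already holds for separable rewards. We also present LEX (Long Exchange), which works on any M♮-convex action set and has cumulative regret $O(N^3\sqrt T\ln T)$, with no dependence on the budget at all.

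## 1 Introduction

We study a learner who repeatedly distributes at most $K$ indivisible units among $N$ resource types. The problem has the following features:

- The value of an allocation is an unknown function, which need not be a sum of per-type contributions.
- The resources are *substitutes*. Formally, the value function is M♮-concave.
- After trying an allocation, the learner sees a single number: its value plus noise.

This model is due to Oki and Sakaue (2024). Their method builds an allocation greedily and solves a separate $N$-armed bandit problem for each unit. The errors of the $K$ decisions add up, so reaching accuracy $\varepsilon$ requires accuracy $\varepsilon/K$ in each of them. The total cost is $O(K^3N/\varepsilon^2)$ observations.

For a small budget this is satisfactory. However, choosing half of $N$ items already costs order $N^4$ observations, and the cost keeps growing if the same resources are divided into finer units. The dependence on $K$ of the optimal sample complexity has remained open. Our aim is to determine it.

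### 1.1 A Motivating Example: Provisioning Servers

An operator rents $x_i$ servers of type $i$, at most $K$ in total. A scheduler then matches a fixed collection of jobs to the servers so as to maximize their total value. The operator does not know the value of any job on any server and sees only a noisy measurement of the total.

The value of the optimal matching is M♮-concave in $x$, and it remains so after subtracting a convex rental cost for each type (Murota, 2003; Paes Leme, 2017). In general it is neither separable nor monotone. Moreover, $K$ can be much larger than $N$, in which case the effect of one server is far below the noise.

### 1.2 Contributions

Write $d:=\min\{K,N\}$ and $\kappa:=\min\{K,N^2\}$. We introduce BPG, which tests many units in each observation, and prove that $\tilde O(Nd)$ observations suffice for any fixed accuracy. We also prove that $\Omega(Nd)$ are necessary. Then we introduce LEX, which has the optimal dependence on the accuracy and the horizon up to logarithms, and whose guarantees stop growing with $K$ once $K\ge N^2$. Table 1 summarizes the results.

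| | Observations for accuracy $\varepsilon$ | Cumulative regret |
|---|---|---|
| Oki and Sakaue (2024) | $K^3N/\varepsilon^2$ | $KN^{1/3}T^{2/3}$ |
| BPG (capacitated action sets) | $Nd/\varepsilon^9$ | $(Nd)^{1/10}T^{9/10}$ |
| LEX | $\kappa^2Nd/\varepsilon^2$ | $\kappa\sqrt{NdT}$ |
| Lower bound | $Nd/\varepsilon^2$ | $\min\{T,\sqrt{NdT}\}$ |

*Table 1. Constants and logarithmic factors are omitted.*

We do not obtain both optimal dependences with one algorithm. Whether regret $\tilde O(\sqrt{NdT})$ is attainable remains open.

## 2 Related Work

The closest work is Oki and Sakaue (2024), whose bounds are, to our knowledge, the best published for this model. With exact function values, scaling algorithms maximize M♮-concave functions in time polynomial in $N$ and $\log K$ (Shioura, 2004), but their guarantees rely on exact comparisons. Kupfer et al. (2020) showed that greedy maximization of gross substitutes valuations can be batched into few adaptive rounds. We also batch, but each of our observations is a single noisy number.

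For general monotone submodular rewards, beating the factor $1-1/e$ takes exponentially many queries (Nemhauser and Wolsey, 1978). Bandit algorithms for that class therefore compete with a fraction of the optimum (Streeter and Golovin, 2008; Wan and Zhang, 2026), whereas we compete with the optimum itself. Bandit convex optimization has regret $\tilde O(N^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). It does not apply directly, because evaluating the concave extension of our reward requires a rounding distribution that depends on the unknown reward.

Several of our tools are known. Our structural lemmas rest on the multiple exchange theorem of Murota (2018). The inner loop of BPG combines the binary splitting of Ene and Nguyen (2016), a score-function estimator (Williams, 1992), and mirror ascent for submodular objectives (Hassani et al., 2017). Its treatment of non-monotonicity adapts ideas of Feldman et al. (2011) and Buchbinder et al. (2014). LEX is a noisy local search, as in unimodal bandits (Combes and Proutière, 2014), and its line search is that of Agarwal et al. (2013). The lower bound adapts the parallel-bandits construction of Audibert et al. (2014).

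## 3 Problem Setup

### 3.1 Interaction Protocol

Let $N\ge2$ and $K\ge1$, and write $|x|:=\sum_{i=1}^Nx_i$. The learner knows an action set $\mathcal X\subseteq\{x\in\mathbb Z_{\ge0}^N:|x|\le K\}$ containing $0$. The reward $f:\mathcal X\to[0,1]$ is unknown. In each round, the learner plays some $x\in\mathcal X$ and observes $f(x)+\xi$. Given the past and the action, $\xi$ is centered and $1$-sub-Gaussian.

### 3.2 Modeling Assumptions

We treat the unused budget $x_0:=K-|x|$ as an extra coordinate. Let $e_1,\dots,e_N$ be the unit vectors and let $e_0:=0$.

**Assumption 3.1 (M♮-concavity).** For all $x,y\in\mathcal X$ and $i\in\{0,\dots,N\}$ with $x_i>y_i$, there is $j\in\{0,\dots,N\}$ with $x_j<y_j$ such that
$$f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j),$$
where both points on the right belong to $\mathcal X$.

We call $\mathcal X$ *capacitated* if $\mathcal X=\{x\in\mathbb Z^N:0\le x\le u,\ |x|\le K\}$ for an integer vector $u$. The choice $u\equiv1$ gives set functions under a cardinality constraint. The choice $u\equiv K$ gives unrestricted allocation of $K$ units.

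### 3.3 Objective of the Learner

Let $\Delta(x):=\max_{\mathcal X}f-f(x)$. The cumulative regret $\mathcal R_T$ is the expected sum of $\Delta$ over the $T$ actions played. The simple regret is $\mathcal S_T:=\mathbb E\Delta(\hat x)$, where $\hat x$ is the action recommended after $T$ rounds. Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute.

## 4 Batch-Probe Greedy

We first identify a local target that is sufficient for global optimality. We then give an algorithm that meets it.

### 4.1 The Lookahead Gain

For $x\in\mathcal X$ and an integer $k\ge0$, define
$$G(x,k):=\max\{f(y)-f(x):y\in\mathcal X,\ y\ge x,\ |y-x|\le k\}.$$
Extend $G(x,\cdot)$ to real $k\ge 0$ by linear interpolation. It is nondecreasing, takes values in $[0,1]$, and vanishes at $0$.

**Lemma 4.1 (Proof in Appendix A).** *Let $x\le x'$ be actions and let $k\ge0$. Then:*

1. *$G(x,\cdot)$ is concave.*
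2. *$G(x',k)\le G(x,k)$.*
3. *$G(x,\rho+k)\le G(x,\rho)+G(x',k)$ for every $\rho\ge|x'-x|$.*

The third property can fail for submodular functions. It says that committing to *any* $\rho$ units destroys no more of the achievable gain than the best $\rho$ units are worth. As we will see, the learner therefore never needs to identify a best next unit. It is enough to add small random batches whose gain per unit matches that of the best larger batch.

### 4.2 The Algorithm

Let $\mathcal X$ be capacitated and let $\varepsilon\in(0,1/2]$. Set
$$\Lambda:=\lceil\log_2(NK/\varepsilon)\rceil,\qquad b:=\lfloor\varepsilon K/(8\Lambda)\rfloor .$$
If $b\ge1$, also set
$$L:=\lceil\Lambda/\varepsilon\rceil+\lceil2K/b\rceil,\qquad J:=2\lceil L/\varepsilon\rceil,\qquad \eta:=1/J,$$
$$M:=N\Lambda,\qquad \beta:=\eta^2/M,\qquad n:=Nd\Lambda^3J^3 .$$
Note that $L=O(\Lambda/\varepsilon)$ and $J=O(\Lambda/\varepsilon^2)$.

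**Algorithm 1: BPG**

1. If $b=0$, run LEX (Section 5) for $\lceil K^3N\Lambda^2/\varepsilon^2\rceil$ rounds and return its recommendation.
2. Set $x\leftarrow0$.
3. For each stage $\ell=0,\dots,L-1$, set $B_\ell:=\min\{b,\varepsilon(1+\varepsilon)^\ell\}$ and repeat the following step $J$ times:
   - If $|x|\le(1-\varepsilon)K$, set $x\leftarrow x+\mathrm{Probe}(x,B_\ell)$.
4. Return $\hat x:=x$.

The subroutine Probe works with *blocks*. For each type $i$, split $\min\{u_i-x_i,b\}$ into parts $1,2,\dots,2^{q-1}$ and a remainder smaller than $2^q$, discarding a zero remainder. Every integer from $0$ to $\min\{u_i-x_i,b\}$ is then a sum of distinct parts. Each part is a block $a$, with a type $i(a)$ and a size $s_a\le b$. There are at most $M$ blocks.

A set $A$ of blocks is *light* if $s(A):=\sum_{a\in A}s_a\le\varepsilon K$. Define $v(A):=\sum_{a\in A}s_ae_{i(a)}$ if $A$ is light, and $v(A):=0$ otherwise. Thus $x+v(A)$ is always an action.

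We write $A\sim p$ when each block $a$ belongs to $A$ independently with probability $p_a$. Finally, let
$$\mathcal Z:=\Big\{z:\ 0\le z_a\le\eta,\ \sum_as_az_a\le\eta B\Big\},\qquad \mathrm D(w\|z):=\sum_a\Big(w_a\ln\frac{w_a}{z_a}-w_a+z_a\Big).$$

**Algorithm 2: Probe$(x,B)$**

1. Set $z_{1,a}:=\eta\varepsilon/(MK)$ for every block $a$.
2. For $t=1,\dots,n$:
   - Set $p_{t,a}:=z_{t,a}+\eta/M$ and draw $Q_t\sim p_t$.
   - Play $x+v(Q_t)$ and observe $O_t$.
   - Set $\hat g_{t,a}:=O_t(\mathbf 1\{a\in Q_t\}-p_{t,a})/p_{t,a}$ and $\tilde z_{t,a}:=z_{t,a}e^{\beta\hat g_{t,a}}$.
   - Set $z_{t+1}:=\arg\min_{z\in\mathcal Z}\mathrm D(z\|\tilde z_t)$.
3. Draw $t$ uniformly from $\{1,\dots,n\}$, draw a fresh set $R\sim z_t$, and return $v(R)$.

**Remark 4.2.** The projection has the form $z_a=\min\{\eta,\tilde z_{t,a}e^{-\lambda s_a}\}$ for a scalar $\lambda\ge0$. Computing it only requires a one-dimensional search.

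### 4.3 Upper Bound on the Sample Complexity

**Theorem 4.3 (Proof in Appendix B.2).** *Let $f$ satisfy Assumption 3.1 on a capacitated action set. Then BPG uses at most*
$$C\,N\min\{K,N\}\,\frac{\Lambda^8}{\varepsilon^9}$$
*rounds, and its recommendation satisfies $\mathbb E\Delta(\hat x)\le C\varepsilon$.*

For fixed accuracy and $K\le N$, this removes a factor $K^2$ from the greedy bound, up to logarithms. For $K>N$, the budget enters only through $\Lambda$. The exponents of $\Lambda$ and $1/\varepsilon$ are large, so this is a statement about scaling in $N$ and $K$ rather than about practical performance. Playing $\hat x$ in all remaining rounds and tuning $\varepsilon$ gives the cumulative regret in Table 1.

## 5 Long-Exchange Search

BPG is costly at high accuracy and needs a capacitated action set. Our second method has neither limitation. It improves an allocation by moving many units at once from one coordinate to another.

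For distinct $i,j\in\{0,\dots,N\}$, define
$$\delta_{ij}(x):=\max\{f(x+t(e_j-e_i))-f(x):\ t\in\mathbb Z_{\ge0},\ x+t(e_j-e_i)\in\mathcal X\}.$$
The feasible values of $t$ form an interval $\{0,\dots,m\}$ on which $f$ is concave (Appendix A). The endpoint $m$ can be found with $O(\log(2K))$ membership tests. We optimize along this line with the routine Line of Appendix C.

Set $\nu:=2Nd$, $q:=1+1/\nu$ and $w_k:=4\sqrt{(\ln T)/k}$.

**Algorithm 3: LEX**

Start from $x=0$. For $s=0,1,\dots$, until $T$ rounds have been used:

1. Set $n_s:=\lceil q^s\rceil$. Draw $i$ uniformly among the indices in $\{0,\dots,N\}$ with $x_i>0$. Draw $j$ uniformly among the other $N$ indices.
2. Run Line for $n_s$ rounds on the actions $x+t(e_j-e_i)$. Let $y$ be the action of a uniformly random one of these rounds.
3. Play $x$ and $y$ for $n_s$ further rounds each. If the empirical mean of $y$ exceeds that of $x$ by more than $w_{n_s}$, set $x\leftarrow y$.

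Recommend the final $x$.

## 6 Theoretical Results

### 6.1 Guarantees for BPG

Theorem 4.3 follows from Lemma 4.1 and the next guarantee for a single step.

**Lemma 6.1 (Proof in Appendix B.1).** *Let $|x|\le(1-\varepsilon)K$ and $\varepsilon\le B\le b$. The output $r$ of Probe$(x,B)$ satisfies*
$$\mathbb E|r|\le\eta B,\qquad \mathbb E|r|^2\le2\eta Bb,\qquad \mathbb Ef(x+r)-f(x)\ge\eta\,G(x,B)-C\eta^2 .$$

**Proof sketch of Theorem 4.3.** Let $x^{(\ell)}$ be the allocation at the start of stage $\ell$. This stage adds at most $B_\ell$ units on average. By Lemma 6.1 and Lemma 4.1(2), it gains about $G(x^{(\ell+1)},B_\ell)$ or more. On the other hand, Lemma 4.1(3) bounds the optimal gain by roughly $\sum_\ell G(x^{(\ell)},B_\ell)$. The two sums differ by a shift of the index. Since $B_0=\varepsilon$ and $B_{\ell+1}\le(1+\varepsilon)B_\ell$, the shift costs $O(\varepsilon)$.

### 6.2 Guarantees for LEX

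The classical upper-bound lemma for M-concave functions (Murota, 2003) bounds $\Delta(x)$ by a sum of up to $K$ single-unit improvements. We use a version for long moves, in which the number of terms is bounded independently of $K$.

**Lemma 6.2 (Proof in Appendix A).** *For every $x\in\mathcal X$, there is a set $P$ of at most $\kappa=\min\{K,N^2\}$ pairs $(i,j)$, each with $x_i>0$ and $j\ne i$, such that*
$$\Delta(x)\le\sum_{(i,j)\in P}\delta_{ij}(x).$$

**Theorem 6.3 (Proof in Appendix B.3).** *Under Assumption 3.1, for every $T\ge3$, LEX satisfies*
$$\mathcal R_T\le C\kappa\sqrt{NdT}\,\ln T,\qquad \mathcal S_T\le C\kappa\sqrt{Nd/T}\,\ln T .$$
*In particular, $\mathcal R_T\le CN^3\sqrt T\ln T$ for every budget $K$.*

**Proof sketch.** By Lemma 6.2, a random line search removes a $1/\nu$ fraction of the gap, up to estimation error. The sample sizes grow slowly enough for the gap to track this error. Every line contains the current allocation, so searching it costs little more than playing that allocation.

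### 6.3 Lower Bound

**Theorem 6.4 (Proof in Appendix B.4).** *Let $\mathcal X$ be capacitated with $u_i\ge\lfloor K/d\rfloor$ for all $i$, and let the noise be standard Gaussian. For every learner and every $T$, the worst case over separable rewards satisfying Assumption 3.1 obeys*
$$\sup_f\mathcal S_T\ge c\min\{1,\sqrt{Nd/T}\},\qquad \sup_f\mathcal R_T\ge c\min\{T,\sqrt{NdT}\}.$$

The condition on $u$ holds for set functions with $K\le N$ and for unrestricted allocation with any $K$. In both cases, Theorems 4.3 and 6.4 show that the sample complexity at any sufficiently small fixed accuracy is $\tilde\Theta(N\min\{K,N\})$. We do not know whether Theorem 4.3 extends to action sets that are not capacitated.

## Appendix A: Exchange Inequalities

**Proposition A.1 (Murota, 2018).** *Let $\omega$ be a real function on a family $\mathcal F$ of equal-sized subsets of a finite set. For $U,V\in\mathcal F$, call $I\subseteq U\setminus V$ exchangeable if there is $I'\subseteq V\setminus U$ such that $U'=(U\setminus I)\cup I'$ and $V'=(V\setminus I')\cup I$ belong to $\mathcal F$ and*
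$$\omega(U)+\omega(V)\le\omega(U')+\omega(V').$$
*If every singleton is exchangeable for all $U,V$, then every subset is.*

Write $\bar x:=(x_0,x_1,\dots,x_N)$. The coordinates of $\bar x$ sum to $K$.

**Lemma A.2.** *Let $x,y\in\mathcal X$, and let $A$ be an integer vector with $0\le A\le(\bar x-\bar y)^+$. There are an integer vector $0\le D\le(\bar y-\bar x)^+$ and actions $x^\dagger,y^\dagger$ such that*
$$\bar x^\dagger=\bar x-A+D,\qquad \bar y^\dagger=\bar y+A-D,\qquad f(x)+f(y)\le f(x^\dagger)+f(y^\dagger).$$

*Proof.* Take $K$ copies of each index $0,\dots,N$. Let $\mathcal F$ consist of the sets whose count vector is $\bar x$ for some $x\in\mathcal X$, and give such a set the value $f(x)$.

Let $U,V$ have counts $\bar x,\bar y$, and let $a\in U\setminus V$ be a copy of $i$. If $x_i\le y_i$, then $V\setminus U$ contains a copy of $i$, and swapping it with $a$ changes no count. If $x_i>y_i$, Assumption 3.1 provides an index $j$ with $x_j<y_j$, and $V\setminus U$ contains a copy of $j$. Hence singletons are exchangeable.

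Now represent $x$ and $y$ by the first $x_i$ and the first $y_i$ copies of each index $i$. Apply Proposition A.1 to a set $I$ with count vector $A$. ∎

We record two consequences.

*Diminishing returns.* Let $x\le x'$ and $v\ge0$ be integer vectors with $x,\,x'+v\in\mathcal X$. Apply Lemma A.2 to $(x'+v,x)$ with $A=(0,v)$. The vector $D$ can only be supported on coordinate $0$. Hence $x',\,x+v\in\mathcal X$ and
$$f(x'+v)-f(x')\le f(x+v)-f(x).\tag{1}$$

*Concavity on lines.* Let $\varphi(t):=f(x+t(e_j-e_i))$, and let $t<t'$ be feasible. Apply Assumption 3.1 to these two points and the index $i$. The only possible partner is $j$. Hence $t+1$ and $t'-1$ are feasible, and $\varphi(t)+\varphi(t')\le\varphi(t+1)+\varphi(t'-1)$. So the feasible values form an interval on which $\varphi$ is concave.

**Proof of Lemma 4.1.** *Part 1.* Let $k\ge1$ be an integer, and let $y$ and $y'$ attain $G(x,k+1)$ and $G(x,k-1)$. If $|y-x|\le k$, then $G(x,k+1)=G(x,k)$, which gives concavity at $k$. Otherwise $y'_0>y_0$, and Assumption 3.1 gives $j\ge1$ with $y_j>y'_j$ and
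$$f(y')+f(y)\le f(y'+e_j)+f(y-e_j).$$
Both points on the right are admissible for $G(x,k)$. Hence $G(x,k-1)+G(x,k+1)\le2G(x,k)$.

*Part 2.* This follows from (1).

*Part 3.* First let $k$ be an integer and $\rho=|x'-x|$. Let $y$ attain $G(x,\rho+k)$. Apply Lemma A.2 to $(x',y)$ with $A=(0,(x'-y)^+)$. The resulting actions satisfy
$$x^\dagger\ge\min\{x',y\}\ge x,\qquad |x^\dagger|=|x'|-D_0\le|x'|,\qquad y^\dagger\ge x'.$$
Since $D_0\le(|x'|-|y|)^+$, we also have $|y^\dagger|=|y|+D_0\le\max\{|y|,|x'|\}\le|x'|+k$. Therefore
$$f(x')+f(y)\le f(x)+G(x,\rho)+f(x')+G(x',k),$$
which is the claim. It extends to real $k$ by interpolation. It extends to larger $\rho$ because $G(x,\rho+k)-G(x,\rho)$ is nonincreasing in $\rho$, by Part 1. ∎

**Proof of Lemma 6.2.** Let $y$ be optimal. Put $I:=\{i:x_i>y_i\}$ and $I':=\{j:x_j<y_j\}$, as subsets of $\{0,\dots,N\}$.

Pick $i\in I$. Apply Lemma A.2 to $(x,y)$, with $A$ equal to $x_i-y_i$ in coordinate $i$ and zero elsewhere. Writing $y^i:=x^\dagger$, we get
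$$f(y)-f(x)\le[f(y^i)-f(x)]+[f(y^\dagger)-f(x)].$$
Here $y^i=x+\sum_{j\in I'}t_{ij}(e_j-e_i)$ for nonnegative integers $t_{ij}$ with $\sum_jt_{ij}=x_i-y_i$. The vector $\bar y^\dagger$ lies coordinatewise between $\bar x$ and $\bar y$. It agrees with $\bar x$ in coordinate $i$ and with $\bar y$ on $I\setminus\{i\}$.

Repeat with $y^\dagger$ in place of $y$ until $I$ is exhausted, at which point the remaining action is $x$. This gives
$$\Delta(x)\le\sum_{i\in I}[f(y^i)-f(x)].$$

Next, apply Lemma A.2 to $(y^i,x)$, with $A$ equal to $t_{ij}$ in coordinate $j$ and zero elsewhere. Then $D$ must equal $t_{ij}$ in coordinate $i$, so
$$f(y^i)-f(y^i-t_{ij}(e_j-e_i))\le f(x+t_{ij}(e_j-e_i))-f(x)\le\delta_{ij}(x).$$
Removing the indices $j$ one after another gives $f(y^i)-f(x)\le\sum_{j:t_{ij}>0}\delta_{ij}(x)$.

Take $P:=\{(i,j):t_{ij}>0\}$. Then $|P|\le\sum_{i,j}t_{ij}\le K$, and $|P|\le|I||I'|\le(N+1)^2/4\le N^2$. ∎

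## Appendix B: Proofs of the Main Results

### B.1 Proof of Lemma 6.1

For $z\in\mathcal Z$ and $R\sim z$, we have $\mathbb Es(R)\le\eta B$ and $\mathbb Es(R)^2\le b\eta B+(\eta B)^2\le2\eta Bb$. This proves the first two claims.

Let $h(A):=f(x+v(A))\in[0,1]$. By (1), $h$ is submodular on the subsets of any light set. We use Lemma C.1, whose error term is $\zeta=2e\,2^{-8\Lambda}$. Since $M/\eta^2=O(N\Lambda^3/\varepsilon^4)=O(2^{7\Lambda})$, we have $(M+2)\zeta=O(\eta^2)$.

Condition on the past before round $t$, and drop the index $t$. Using one independent uniform variable per block, couple three sets $R'\subseteq R\subseteq Q$ with inclusion probabilities $z_a(1-p_a)$, $z_a$ and $p_a$. Put $\Gamma:=\mathbb Eh(R)-f(x)$. Conditioning on whether $a\in Q$ shows that
$$g_a:=\mathbb E\hat g_a=(1-p_a)\,\mathbb E[h(Q\cup a)-h(Q\setminus a)]=\mathbb E[h(Q\cup a)-h(Q)].\tag{2}$$

Lemma C.1 applies to $Q$ with $k=J/2$, because $p_a\le2\eta$ and $\sum_as_ap_a\le2\eta b$. It applies to $R\setminus R'$ with $k=J^2/2$, because that set has inclusion probabilities $z_ap_a\le2\eta z_a$.

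**Step 1: the learner's side.** The difference $h(Q\cup a)-h(Q\setminus a)$ is independent of the event $a\in R'$. By (2),
$$\langle z,g\rangle=\mathbb E\sum_{a\in R'}[h(Q)-h(Q\setminus a)].$$
Suppose $Q$ is light, and add the elements of $R'$ to $R\setminus R'$ one at a time. By submodularity, the sum above is at most $h(R)-h(R\setminus R')$.

If $Q$ is not light, which has probability at most $\zeta$, this inequality fails by at most $M+1$. Moreover, Lemma C.1 with $Y=\emptyset$ gives $\mathbb Eh(R\setminus R')\ge f(x)-2\eta^2-\zeta$. Hence
$$\langle z,g\rangle\le\Gamma+O(\eta^2).\tag{3}$$

**Step 2: the comparator's side.** Fix a set $Y$ with $s(Y)\le b$. If $Q\cup Y$ is light, then
$$\sum_{a\in Y}[h(Q\cup a)-h(Q)]\ge h(Q\cup Y)-h(Q).$$
Again, the exception has probability at most $\zeta$ and costs at most $M+1$. Lemma C.1 gives $\mathbb Eh(Q\cup Y)\ge h(Y)-2\eta-\zeta$. Also $\mathbb P(Q\ne R)\le\eta$, so $\mathbb Eh(Q)\le f(x)+\Gamma+\eta$. By (2),
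$$\sum_{a\in Y}g_a\ge h(Y)-f(x)-\Gamma-O(\eta).$$

Since $\lceil B\rceil\le b$, the maximizers defining $G(x,\lfloor B\rfloor)$ and $G(x,\lceil B\rceil)$ both have the form $x+v(Y)$ with $s(Y)\le b$. Mixing them gives a random set $Y$ with
$$\mathbb Es(Y)\le B,\qquad \mathbb Eh(Y)=f(x)+G(x,B),\qquad |Y|\le\min\{b,M\}\le d\Lambda .$$
Define $z^*_a:=\eta\,\mathbb P(a\in Y)$. Then $z^*\in\mathcal Z$ does not depend on $t$, and
$$\langle z^*,g\rangle\ge\eta\,(G(x,B)-\Gamma)-O(\eta^2).\tag{4}$$

**Step 3: mirror ascent.** Expanding the definition of $\mathrm D$ gives
$$\beta\langle\hat g_t,z^*-z_t\rangle=\mathrm D(z^*\|z_t)-\mathrm D(z^*\|\tilde z_t)+\sum_az_{t,a}\big(e^{\beta\hat g_{t,a}}-1-\beta\hat g_{t,a}\big).$$
The Pythagorean inequality for Bregman projections gives $\mathrm D(z^*\|\tilde z_t)\ge\mathrm D(z^*\|z_{t+1})$.

Since $p_{t,a}\ge\eta/M$, we have $|\beta\hat g_{t,a}|\le|O_t|$. By sub-Gaussianity, $O_t^2e^{|O_t|}$ has expectation $O(1)$ given the past and $Q_t$. Using $e^y-1-y\le y^2e^{|y|}$, the last sum has conditional expectation
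$$O\Big(\beta^2\sum_az_{t,a}/p_{t,a}\Big)=O(\beta^2M).$$
Finally, $\mathrm D(z^*\|z_1)\le\eta d\Lambda\ln(MK/\varepsilon)+\eta=O(\eta d\Lambda^2)$. Summing over $t$ yields
$$\frac1n\sum_{t=1}^n\mathbb E\langle g_t,z^*-z_t\rangle\le O\Big(\frac{\eta d\Lambda^2}{\beta n}+\beta M\Big)=O(\eta^2).\tag{5}$$

The expected gain of Probe is $\bar\Gamma:=\frac1n\sum_t\mathbb E\Gamma_t$. Combining (3), (4) and (5) gives $(1+\eta)\bar\Gamma\ge\eta G(x,B)-O(\eta^2)$. The claim follows because $G\le1$. ∎

### B.2 Proof of Theorem 4.3

If $b=0$, then $K<8\Lambda/\varepsilon$. In this case LEX uses $O(N\Lambda^5/\varepsilon^5)$ rounds and has simple regret $O(\varepsilon)$ by Theorem 6.3.

Assume now that $b\ge1$. The number of rounds is at most $LJn=O(Nd\Lambda^8/\varepsilon^9)$. Since $1+\varepsilon\ge2^\varepsilon$, we have $B_\ell=b$ for $\ell\ge\Lambda/\varepsilon$. Hence
$$2K\le\sum_\ell B_\ell\le Lb\le4K.$$

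Call a step *active* if it calls Probe. Let $x^{(\ell)}$ be the allocation at the start of stage $\ell$, with $x^{(L)}=\hat x$. Let $\tau$ be the last stage whose first step is active. The event $\{\ell\le\tau\}$ is determined at the start of stage $\ell$.

**Padding the stage sizes.** Consider a step of stage $\ell$ with increment $r$, where $r=0$ for an inactive step. Assign to it the number
$$|r|+\eta B_\ell-\mathbb E[\,|r|\mid\text{past}\,].$$
Let $\rho_\ell$ be the sum of these numbers over the stage. By Lemma 6.1, $\rho_\ell\ge|x^{(\ell+1)}-x^{(\ell)}|$. Given the history at the start of the stage, $\rho_\ell$ has mean $B_\ell$.

The quantity $\sum_\ell(\rho_\ell-B_\ell)$ is a sum of martingale differences with variance at most $2b\sum_\ell B_\ell\le8bK$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_{\ell<L}\rho_\ell<K\Big)\le\frac{8b}K\le\varepsilon .$$
If $\tau<L-1$, then $\sum_{\ell\le\tau}\rho_\ell\ge|x^{(\tau+1)}|>(1-\varepsilon)K$. Therefore $\sum_{\ell\le\tau}\rho_\ell\ge(1-\varepsilon)K$ with probability at least $1-\varepsilon$.

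**Bounding the optimum.** We use concavity, then Lemma 4.1(3) repeatedly, and then conditional Jensen:
$$(1-\varepsilon)^2G(0,K)\le\mathbb E\,G\Big(0,\sum_{\ell\le\tau}\rho_\ell\Big)\le\mathbb E\sum_{\ell\le\tau}G(x^{(\ell)},\rho_\ell)\le\mathbb E\sum_{\ell\le\tau}G(x^{(\ell)},B_\ell).\tag{6}$$

**Bounding the gain.** The term $\ell=0$ in (6) is at most $B_0=\varepsilon$. For $1\le\ell\le\tau$, all $J$ steps of stage $\ell-1$ are active, and each starts from an allocation $x\le x^{(\ell)}$. Parts 1 and 2 of Lemma 4.1 give
$$G(x^{(\ell)},B_\ell)\le(1+\varepsilon)\,G(x^{(\ell)},B_{\ell-1})\le(1+\varepsilon)\sum_{\text{steps of stage }\ell-1}\eta\,G(x,B_{\ell-1}).$$
By Lemma 6.1, the expected sum of $\eta G(x,B)$ over all active steps is at most $\mathbb Ef(\hat x)-f(0)+CLJ\eta^2$. Here $LJ\eta^2=L\eta\le\varepsilon$. Substituting in (6),
$$(1-\varepsilon)^2G(0,K)\le\varepsilon+(1+\varepsilon)\big(\mathbb Ef(\hat x)-f(0)+C\varepsilon\big).$$
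Since $G(0,K)=\max f-f(0)$ and $f$ takes values in $[0,1]$, we conclude that $\mathbb E\Delta(\hat x)=O(\varepsilon)$. ∎

### B.3 Proof of Theorem 6.3

Both bounds are trivial if $T<\nu$, so assume $T\ge\nu\ge4$. Let $S$ be the number of completed steps, which is deterministic. Step $s$ uses $3n_s$ rounds, so $3\nu(q^S-1)\le T\le6\nu q^{S+1}$. It follows that
$$\frac T{12\nu}\le q^S\le\frac{2T}\nu,\tag{7}$$
and that $n_s\le T$ for $s\le S$. In the analysis of $\mathcal R_T$ we let step $S$ finish, which can only increase the regret.

Put $\gamma_s:=c_1q^{-s/2}\ln T$, where $c_1\ge4$ is at least the constant of Lemma C.2. Condition on the history and on the pair $(i,j)$ drawn in step $s$. By that lemma,
$$\mathbb Ef(y)\ge f(x)+\delta_{ij}(x)-\gamma_s.\tag{8}$$

With probability at least $1-2T^{-4}$, the test estimates $f(y)-f(x)$ to within $w_{n_s}\le\gamma_s$. On this event, the value of the current allocation increases by at least $(f(y)-f(x)-2\gamma_s)^+$. By Jensen's inequality and (8), its expected increase is at least
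$$(\delta_{ij}(x)-3\gamma_s)^+-4T^{-4}.$$

The vector $\bar x$ has at most $\min\{K,N+1\}\le2d$ positive coordinates. Hence each pair in the set $P$ of Lemma 6.2 is drawn with probability at least $1/\nu$. Let $\Delta_s$ be the expected gap at the start of step $s$. Since $4\nu T^{-4}\le\gamma_s$, we obtain
$$\Delta_{s+1}\le\Big(1-\frac1\nu\Big)\Delta_s+\frac{4\kappa\gamma_s}\nu .$$
Now $\Delta_0\le1\le\gamma_0$ and $1-\frac1{2\nu}\le q^{-1/2}$. Induction gives $\Delta_s\le8\kappa\gamma_s$ for all $s\le S$. Taking $s=S$ and using (7) proves the bound on $\mathcal S_T$.

By (8), the line search and the plays of $y$ each have average regret at most $\Delta_s+\gamma_s$. Therefore
$$\mathcal R_T\le\sum_{s\le S}3n_s(\Delta_s+\gamma_s)=O\Big(\kappa\ln T\sum_{s\le S}q^{s/2}\Big)=O\big(\kappa\nu q^{S/2}\ln T\big).$$
By (7), this is $O(\kappa\sqrt{\nu T}\ln T)$. ∎

### B.4 Proof of Theorem 6.4

**The instances.** Let $m:=\max\{1,\lfloor d/2\rfloor\}$, so that $d/3\le m\le N/2$. Form $m$ disjoint groups of $H:=\lfloor N/m\rfloor\ge2$ types. Put
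$$k:=\lfloor K/d\rfloor,\qquad \lambda:=\frac{16dT}m,\qquad \alpha:=\min\Big\{\frac1{3d},\ \frac14\sqrt{H/\lambda}\Big\}.$$
Let $\sigma_i(x):=\min\{x_i/k,1\}$. Then $\sum_i\sigma_i(x)\le K/k\le2d$.

Choose a type $\theta_g$ uniformly and independently in each group $g$, and define
$$f_\theta(x):=\frac12+\alpha\Big(\sum_{g=1}^m\sigma_{\theta_g}(x)-\frac{3|x|}{4k}\Big).$$
This function takes values in $[0,1]$. It is separable and concave, so Assumption 3.1 holds with any $j$ such that $x_j<y_j$. Giving $k$ units to each $\theta_g$ is feasible and has value $\frac12+\alpha m/4$.

For $i$ in group $g$, let $A_i$ be the event
$$\sigma_i(\hat x)>\tfrac34\sum_{i'\in g}\sigma_{i'}(\hat x).$$
These events are disjoint within a group. The contribution of group $g$ to the bracket in $f_\theta(\hat x)$ is at most $\frac14\mathbf 1\{A_{\theta_g}\}$, and types outside the groups contribute at most $0$. Hence
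$$\Delta(\hat x)\ge\frac\alpha4\sum_g\big(1-\mathbf 1\{A_{\theta_g}\}\big).\tag{9}$$

**Change of measure.** Let $W_g$ be the sum of $\sum_{i\in g}\sigma_i(x)$ over the actions played. Fix $g$ and the choices in the other groups. Halt the interaction just before any round that would make this running sum exceed $\lambda$.

Let $P_i$ be the law of the halted interaction when $\theta_g=i$. Let $P_0$ be its law when the term $\sigma_{\theta_g}$ is deleted from the reward. Since $\sigma_i^2\le\sigma_i$, the chain rule gives
$$\sum_{i\in g}\mathrm{KL}(P_0\|P_i)\le\alpha^2\lambda/2 .$$
By disjointness, Pinsker's inequality and Jensen's inequality,
$$\frac1H\sum_{i\in g}P_i(A_i\text{ and no halt})\le\frac1H+\frac\alpha2\sqrt{\lambda/H}\le\frac58 .$$
Thus $\mathbb P(A_{\theta_g})\le\frac58+\mathbb P(W_g>\lambda)$ in the original interaction.

Since $\sum_gW_g\le2dT$, at most $m/8$ groups have $W_g>\lambda$. By (9), $\mathbb E\Delta(\hat x)\ge\alpha m/16$. Using $H\ge N/(2m)$, $\lambda\le48T$ and $m\ge d/3$, this is at least $c\min\{1,\sqrt{Nd/T}\}$.

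The bound on $\mathcal R_T$ follows by recommending the action of a uniformly random round. ∎

## Appendix C: Technical Lemmas

The first lemma is a variant of the sampling lemma of Buchbinder et al. (2014), for a function that is submodular only on light sets. We use the notation of Appendix B.1.

**Lemma C.1.** *Let $k$ be a positive integer, and let $W\sim\pi$ with $\pi_a\le1/k$ and $\sum_as_a\pi_a\le b/k$. Let $Y$ be a fixed set with $s(Y)\le b$, and put $\zeta:=2e\,2^{-8\Lambda}$. Then*
$$\mathbb P(Y\cup W\text{ is not light})\le\zeta,\qquad \mathbb Eh(Y\cup W)\ge h(Y)-\frac1k-\zeta .$$

*Proof.* Construct disjoint sets $W^1,\dots,W^k$ as follows. Independently for each block $a$, place it in $W^j$ with probability $\pi_a$ for each $j$, and in none of the sets with probability $1-k\pi_a$. Each $W^j$ has the law of $W$, and their union $U$ satisfies $\mathbb Es(U)\le b$.

Since $s_a\le b$ and $2^y-1\le y$ on $[0,1]$, we have $\mathbb E2^{s(U)/b}\le e$. As $\varepsilon K/b\ge8\Lambda$, Markov's inequality gives $\mathbb P(s(U)>\varepsilon K-b)\le\zeta$. This proves the first claim.

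Outside this event, $Y\cup U$ is light, and submodularity gives
$$\sum_{j=1}^k[h(Y\cup W^j)-h(Y)]\ge h(Y\cup U)-h(Y)\ge-1 .$$
On the event, the left side is at least $-k$. Take expectations and divide by $k$. ∎

Next we describe Line. It is the one-dimensional method of Agarwal et al. (2013), combined with randomized rounding. We include its analysis because we need a bound that is free of the length of the line and of any Lipschitz constant.

Let $\varphi:\{0,\dots,m\}\to[0,1]$ be concave. Interpolate it linearly and put $\psi(a):=\varphi(ma)$ for $a\in[0,1]$. To *query* $a$, play a random rounding of $ma$ to an adjacent integer, with mean $ma$. The observation has mean $\psi(a)$ and is sub-Gaussian with variance proxy at most $2$.

Line starts from the interval $[1/T,1-1/T]$ and works in epochs:

1. Query the three quartile points $a_1<a_2<a_3$ of the current interval in turn.
2. After $k$ sweeps of the epoch, let $\mu_1,\mu_2,\mu_3$ be the empirical means. If $\mu_1<\max_j\mu_j-2w_k$, delete the left quarter. Otherwise, if $\mu_3<\max_j\mu_j-2w_k$, delete the right quarter. A deletion starts a new epoch.
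3. After $E:=\lceil2\log_{4/3}T\rceil$ deletions, query the midpoint in all remaining rounds.

**Lemma C.2.** *For $T\ge3$ and $n\le T$, the expected regret of Line over $n$ rounds, relative to $\max\varphi$, is at most $C\sqrt n\ln T$.*

*Proof.* Since $\psi$ is concave with values in $[0,1]$, it is $T$-Lipschitz on the initial interval. Its maximum $\psi^*$ on this interval is at least $\max\varphi-2/T$, as one sees by moving a maximizer a fraction $2/T$ of the way toward $1/2$.

Each empirical mean has error at most $w_k$ except with probability $2T^{-4}$. So all of them do, except with probability at most $6ET^{-3}=O(1/T)$. The exceptional event contributes $O(1)$ to the regret, and we work on its complement. By concavity, deletions then preserve a point of value $\psi^*$. After $E$ deletions the interval has length at most $T^{-2}$, so each later query loses at most $3/T$.

Suppose that no deletion occurs after sweep $k$, and let $\psi^\circ:=\max_j\psi(a_j)$. Then $\psi(a_1)$ and $\psi(a_3)$ are at least $\psi^\circ-4w_k$, and by concavity so is $\psi(a_2)$.

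Every point of the current interval is reached by extending $[a_1,a_2]$ or $[a_2,a_3]$ beyond one endpoint by at most its own length. Concavity therefore gives $\psi^*\le\psi^\circ+4w_k$. So each query of sweep $k+1$ loses at most $8w_k+2/T$.

An epoch of $n'\ge1$ rounds thus costs $O(\sqrt{n'\ln T})$. Summing over at most $E$ epochs with the Cauchy–Schwarz inequality gives $O(\sqrt{En\ln T})=O(\sqrt n\ln T)$. ∎
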